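# Policy Iteration with $k$ Simultaneous Switches on Deterministic Markov Decision Processes: The Price of Algorithmic Anarchy Is $(2N/k)^{\Theta(k)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the complexity of policy iteration on deterministic Markov decision processes (MDPs) depends on the number $k$ of states that switch at the same time. With $N$ states and $M$ state–action pairs, switching the $k$ states with the largest improvements finds an optimal policy within $(eN/k)^k\,\mathrm{poly}(M)$ iterations. This rule is therefore strongly polynomial for every fixed $k$. Conversely, we construct two-action instances on which Howard's policy iteration runs for $(2N/k)^{\Omega(k)}$ iterations while at most $k$ states are improvable. The lower bound thus applies to every way of choosing the $k$ states. Both bounds hold for discounted and for average rewards. In particular, a polynomial iteration bound is attainable if and only if $k$ is bounded.

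**Keywords.** policy iteration; simultaneous switches; deterministic Markov decision processes; strong polynomiality.

## 1 Introduction

Policy iteration solves an MDP by repeatedly evaluating a policy and switching some states to better actions (Howard, 1960; Puterman, 1994). Its two classical versions are opposite extremes. Howard's rule switches every improvable state, and Dantzig's rule switches only the state with the largest improvement.

Both are strongly polynomial for a fixed discount factor (Ye, 2011). Without that restriction, Howard's rule is exponential on stochastic MDPs (Fearnley, 2010; Hollanders et al., 2012). On deterministic MDPs, Dantzig's rule is strongly polynomial for all discounts (Post and Ye, 2015; Hansen et al., 2014). Zhong and Ye (2026) extended this to average rewards and showed that Howard's rule can take $\exp(\Omega(N))$ iterations under either criterion. They call this separation the *price of algorithmic anarchy*.

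Dantzig's rule differs from Howard's in two ways: it chooses who moves, and it lets only one state move. The separation does not show which difference matters, or what happens between the extremes. Suppose that a coordinator may choose the moving states freely, but must let $k$ improvable states move, or all of them if there are fewer. How many iterations does the best coordinator need?

Padding a $k$-state instance of Zhong and Ye gives a lower bound of $2^{\Omega(k)}$, which is polynomial for $k=O(\log N)$. To our knowledge, no polynomial upper bound was known even for $k=2$. Madani (2002) and Qiao et al. (2026) give strongly polynomial rules that can switch several states. These rules withhold switches, by freezing states or by vetoing new cycles, and may make only one switch when many are available.

**Our contributions.** We answer the question for the whole range of $k$, up to a constant factor in the exponent.

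- **A lower bound for every coordinator.** For $k$ between an absolute constant and $N$, there is a two-action deterministic MDP on which every coordinator needs $(2N/k)^{\Omega(k)}$ iterations (Theorem 1). Randomization, memory and unlimited computation do not help. This also excludes every bound of the form $g(k)\,\mathrm{poly}(N)$.
- **A matching upper bound.** Switching the $k$ states with the largest improvements takes at most $(eN/k)^k\,\mathrm{poly}(M)$ iterations, independently of the rewards and the discount (Theorem 2).
- **A dichotomy.** A polynomial coordinator exists exactly when $k$ is bounded (Corollary 3). Withholding switches is thus unnecessary for bounded $k$ and unavoidable otherwise.

For $k=1$ we recover the strong polynomiality of Dantzig's rule, with a larger polynomial. For $k=N$, one construction gives both exponential lower bounds of Zhong and Ye, and it reduces their four actions per state for average rewards to two.

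**Table 1.** Iteration bounds for deterministic MDPs under both criteria.

| Switches per iteration | Largest improvements first | Every coordinator |
|---|---|---|
| Fixed $k$ | $O(N^{k+4}M^2\log^2N)$ | $N^{\Omega(k)}$ |
| General $k$ | $(eN/k)^k\,\mathrm{poly}(M)$ | $(2N/k)^{\Omega(k)}$ |

We take from Zhong and Ye the idea of storing a counter in the reward of the current cycle while better cycles are delayed. Delay gadgets go back to Friedmann (2009), and clocked circuit simulation by policy iteration to Fearnley and Savani (2015). The new difficulty is to store and update about $k\log(2N/k)$ bits with only $k$ improvable states. The upper bound combines the contraction and elimination method of Post and Ye, in the multi-switch form of Qiao et al., with a new classification of the iterations that create cycles.

## 2 Switching rules and main results

A deterministic MDP has $N\ge2$ states and $M$ state–action pairs, which we also call edges. Action $a$ at state $s$ earns $r(s,a)$ and leads to $f(s,a)$. A policy $\pi$ selects one edge at each state, so every trajectory ends in a cycle of $\pi$.

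For a discount $\gamma\in(0,1)$, let $V^\pi$ be the discounted value and put
$$A^\pi(s,a)=r(s,a)+\gamma V^\pi(f(s,a))-V^\pi(s),\qquad G^\pi(s,a)=0,\qquad U^\pi=(1-\gamma)V^\pi .$$

For average rewards, we set $\gamma=1$. The gain $J^\pi(s)$ is the mean reward of the cycle reached from $s$. Put
$$A^\pi(s,a)=r(s,a)-J^\pi(s)+V^\pi(f(s,a))-V^\pi(s),$$
$$G^\pi(s,a)=J^\pi(f(s,a))-J^\pi(s),\qquad U^\pi=J^\pi .$$
Here the bias $V^\pi$ is determined by $A^\pi(s,\pi(s))=0$ and by vanishing at the first state of each cycle of $\pi$, in a fixed order of the states.

We call $A^\pi$ the *advantage*. The *score* of an edge is the pair $(G^\pi,A^\pi)$, ordered lexicographically. The score of a state is the largest score of its edges. A state is *improvable* if its score exceeds $(0,0)$, and a policy without improvable states is optimal (Puterman, 1994; Zhong and Ye, 2026). To *switch* a state is to select an edge of positive score there.

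- A *$k$-switch rule* is any procedure that switches at least $\min\{k,I\}$ states in each iteration, where $I$ is the number of improvable states, and leaves the other states unchanged.
- The *top-$k$ rule* lists the improvable states by nonincreasing score, breaking ties arbitrarily. It switches the first $\min\{k,I\}$ of them to edges of largest score.

The top-$1$ rule is Dantzig's rule, and the top-$N$ rule is Howard's.

**Theorem 1.** *There are constants $\eta>0$ and $k_0$ with the following property. For all $k_0\le k\le N$, one can construct in polynomial time a deterministic MDP with $N$ states and at most two actions per state, an initial policy, and a number $\gamma_0<1$, such that every $k$-switch rule performs at least $(2N/k)^{\eta k}$ iterations. This holds for average rewards and for every discount in $[\gamma_0,1)$. The rewards are integers, and they and $\gamma_0$ have $O(k\log(2N/k))$ bits.*

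**Theorem 2.** *On every deterministic discounted or average-reward MDP, and from every initial policy, the top-$k$ rule finds an optimal policy within*
$$O\bigl(N^5M^2\log^2N\bigr)\cdot\sum_{i=0}^{k-1}\binom Ni$$
*iterations. It is strongly polynomial for every fixed $k$.*

**Corollary 3.** *For $k_0\le k\le N$ and $M\le N^{O(1)}$, the best worst-case iteration count of a $k$-switch rule is $(2N/k)^{\Theta(k)}$. For a function $1\le k(N)\le N$, some $k(N)$-switch rule has a polynomial iteration bound if and only if $k(N)$ is bounded.*

*Proof.* The sum in Theorem 2 is at most $(eN/k)^k\le(2N/k)^{2k}$. Since $(2N/k)^k\ge2N$, the polynomial factor is absorbed in the exponent. The bound in Theorem 1 is at least $\min\{N^{\eta k/2},2^{\eta\sqrt N}\}$, which is not polynomially bounded if $k(N)$ is unbounded. ∎

## 3 The lower-bound construction

The MDP contains a ring of *hubs* with a large mean reward. At any time, one hub takes a shortcut instead of following the ring, and it wants to rejoin. As it does so, the next hub takes its own shortcut for a tiny improvement. The ring therefore never closes, and the shortcut travels around it like the hand of a clock.

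The tiny improvements come from a counter stored along the ring. A stored one keeps a few states improvable, whereas a stored zero keeps none. We therefore use a counter with few ones and update only a small part of it at a time.

### 3.1 A sparse counter

Fix integers $d,B\ge2$ and put $P=6B$. Each *stage* $j\ge0$ has two *registers* $X_j,Y_j$, which are possibly empty lists of *cells*. Stages congruent modulo $P$ share their registers.

A cell $\xi$ has a positive integer weight $w(\xi)$ and a *lifetime* $L(\xi)$, equal to $P$ in $X_j$ and to $6$ in $Y_j$. In each of its stages $j$, it carries a bit $z_j(\xi)$, which may change from one period to the next. Let $w(X_j)$ and $w(Y_j)$ be the total weights of the cells whose bit at stage $j$ is one. Define
$$\Gamma_j=w(Y_j)+\sum_{i=j+3-P}^{j-1}w(X_i).\tag{1}$$

**Lemma 4 (Sparse counter).** *The registers, weights and bits can be chosen so that:*

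*(a) Each register has at most $6d+1$ cells, and each weight is at most $W=3PB^d$.*

*(b) Each cell $\xi$ has a fixed list of at most seven pairs $(\xi',\ell)$ with $6\le\ell\le L(\xi')$. For $j\ge P$, the bit $z_j(\xi)$ is a fixed Boolean function of the bits $z_{j-\ell}(\xi')$. Each cell occurs in $O(1)$ lists.*

*(c) In any $P$ consecutive stages, the registers $X_j$ contain at most $d$ ones in total.*

*(d) $\Gamma_{j+1}=\Gamma_j-1$ for $P\le j<6B^{d+1}$.*

*Proof.* A head sweeps a circular tape with $B$ positions and $d$ tracks. Track $i$, for $0\le i<d$, has one token, whose position is a digit in base $B$. Before step $u\ge0$, the head is at position $y_u=u\bmod B$. The bit $x_{i,u}$ says that the token lies there, $b_{i,u}$ says that the head holds it, and $c_{i,u}$ says that a carry is pending.

Initially $x_{i,0}=1$, $x_{i,1}=\dots=x_{i,B-1}=0$ and $b_{i,0}=c_{i,0}=0$. Writing $o=x_{i,u}\vee b_{i,u}$ and $c=c_{i,u}$, set
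$$x_{i,u+B}=o\wedge\neg c,\qquad b_{i,u+1}=o\wedge c,\qquad c_{i,u+1}=\begin{cases}c\wedge\neg o,&y_u<B-1,\\ b_{i-1,u+1},&y_u=B-1,\end{cases}\tag{2}$$
where $b_{-1,u+1}=1$. By induction,
$$b_{i,u}+x_{i,u}+\dots+x_{i,u+B-1}=1.\tag{3}$$

**The value of the counter.** Let
$$\Phi_u=\sum_{i=0}^{d-1}B^i\Bigl(c_{i,u}+y_ub_{i,u}+\sum_{v=u}^{u+B-1}y_vx_{i,v}\Bigr).$$
If $y=y_u<B-1$, step $u$ replaces the terms $c+yo$ of track $i$ by
$$(c\wedge\neg o)+(y+1)(o\wedge c)+y(o\wedge\neg c)=c+yo,$$
so $\Phi_{u+1}=\Phi_u$.

Now let $y_u=B-1$. If $c=1$, the earlier steps of this sweep wrote only zeros on track $i$, so $o=1$ by (3). Hence $b_{i,u+1}=c$, and
$$c+(B-1)o=Bb_{i,u+1}+(B-1)x_{i,u+B}.$$
Summing over the tracks gives $\Phi_{u+1}=\Phi_u+1-B^db_{d-1,u+1}$. The last term is nonzero only if $\Phi_u\ge B^d$. Since $\Phi_0=0$, we obtain $\Phi_u=\lfloor u/B\rfloor$ for $u\le B^{d+1}$.

**The registers.** Write $j=6u-\rho$ with $0\le\rho\le5$, and let $y=y_u$. The register $X_j$ is empty unless $\rho=0$. In that case it stores the bits $x_{i,u+B}$, with weights $PB^i(B-y)$.

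The register $Y_j$ stores $c_{i,u},b_{i,u},x_{i,u}$, with respective weights
$$2PB^d-PB^i,\qquad 2PB^d+PB^i(B-y),\qquad 2PB^d+\mathbf 1\{\rho\le2\}\,PB^i(B-y).$$
It also stores their complements, each with weight $2PB^d$, and the constant one, with weight $2PB^d-(6y-\rho)$.

Part (a) is immediate, and (c) follows from (3). By (2), each of these bits is a function of at most six bits of $Y_{j-6}$ on tracks $i,i-1$ and one bit of $X_{6u-P}$. The lags are $6$ and $P-\rho\ge7$, which proves (b).

The sum in (1) covers the bits $x_{i,u+1},\dots,x_{i,u+B-1}$, and it covers $x_{i,u}$ exactly when $\rho\ge3$. Using (3), for $P\le j\le6B^{d+1}$ we get
$$\Gamma_j=\mathrm{const}-(6y-\rho)-P\Phi_u=\mathrm{const}-j.$$
This proves (d). ∎

### 3.2 Formal construction

Put $\theta=P+1$, $n=6d+128$, $H=n\theta$, and $K_\alpha=P+2-\alpha$ for $2\le\alpha\le P$. Thus $2\le K_\alpha<\theta$.

**States and actions.** Stages congruent modulo $P$ share their states. Stage $j$ has the following states, each with actions $a_0,a_1$.

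1. A *hub* $h_j$.
2. For each of its two registers, a state $e_0$. The $i$-th cell of the register, with lifetime $L$, adds states $p_1,\dots,p_L$ and an *entry* $e_i$. Within this cell we write $p_0=e_{i-1}$. The last of $e_0,e_1,\dots$ is the *top* of the register.
3. Some *readers*. A reader has a delay $\delta$ and is attached to a cell $\xi'$ of stage $j-\delta$.
4. Some *gates*. A gate with $\nu\le128$ inputs has states $g_1,\dots,g_\nu$. We write $g_0=h_j$ and call $g_\nu$ its output.

Hubs, readers and gate outputs are called *signals*, and each carries a bit in each of its stages. A hub carries one. A reader carries $z_{j-\delta}(\xi')$. The inputs of a gate are signals of stage $j-1$, and its output carries their NOR.

The readers and gates compute the functions in Lemma 4(b). A Boolean function is the NOR of the indicators of its falsifying assignments, and each indicator is a NOR of literals. For a cell of stage $j$, place the outer gate in stage $j-1$ and the indicator gates in stage $j-2$. A positive literal is a reader in stage $j-3$. A negative literal is a one-input gate in stage $j-3$, fed by a reader in stage $j-4$.

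The output of the outer gate is the *input of the cell*, and it carries $z_j(\xi)$. Every delay satisfies $2\le\delta\le L(\xi')-3$. Each stage has $O(d)$ readers and gate states, and each cell has $O(1)$ readers attached.

**Transitions.** Table 2 gives the transitions and the *base rewards* $\hat r$.

**Table 2.** Actions at the states of stage $j$.

| State | $a_0$ leads to | $\hat r$ | $a_1$ leads to | $\hat r$ |
|---|---|---|---|---|
| $h_j$ | top of $X_{j-1}$ | $H$ | top of $Y_{j-3}$ | $(3-P)H$ |
| $e_0$ | $h_j$ | $0$ | $h_{j-1}$ | $(1-P)H+n\theta$ |
| $p_1$ in cell $i$ | $p_0$ | $0$ | input of the cell | $(1-P)H+(n-i)\theta$ |
| $p_\alpha$, $2\le\alpha\le L$ | $p_{\alpha-1}$ | $0$ | $p_{\alpha-2}$ | $-K_\alpha$ |
| $e_i$, $i\ge1$ | $p_L$ | $0$ | $p_0$ | $0$ |
| $g_i$, $i\ge1$ | $g_{i-1}$ | $0$ | $i$-th input | $(1-P)H+(n+1-i)\theta$ |
| reader | $h_j$ | $0$ | $p_L$ of its cell | $(\delta-P)H+1$ |

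We call the states $e_0$, $p_1$ and $g_i$ *probes*. At a probe, $a_1$ leads to a signal of stage $j-1$, its *input*, and earns $(1-P)H+m$ for a *margin* $m\in[\theta,H]$. Within a register or gate, the margins increase by at least $\theta$ from each probe to the next one toward $h_j$.

We subdivide some edges by one-action states, keeping the reward on the first piece. Action $a_1$ at an entry, the *bypass*, becomes a path of length $L+1$. This equals the length of the $a_0$ path through the cell. We also lengthen the edges at the hubs, so that every passage from a hub through a register to the next hub, using $a_0$ actions and bypasses inside the register, has the same length $D=O(dP)$.

There are $O(dP^2)=O(dB^2)$ states. We may add further one-action states leading to a hub. Let $N$ be the total.

**Rewards.** Put $\Lambda=2NW$. Every edge has reward $r=\Lambda\hat r$, except that the first edge of the bypass of a cell $\xi$ has reward $-w(\xi)$.

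**Discount and initial policy.** With $R=\max|r|$, put $\gamma_0=1-1/(13N^2R)$. The initial policy is $\pi_{2P}$, defined next.

### 3.3 Encoding policies and their values

At time $t$, we regard each state as belonging to its unique stage $j\in[t-P,t-1]$. Its *age* is $\alpha=t-j\in\{1,\dots,P\}$. A cell is *blocked* if its bit is one and its age is at most its lifetime. For $t\ge2P$, the policy $\pi_t$ selects $a_1$ exactly at:

1. the hub of age $P$;
2. every probe of age $1$ whose input carries one;
3. the state $p_\alpha$ of every blocked cell of age $\alpha\ge2$;
4. the entry of every cell that was blocked at time $t-1$;
5. every reader that carries zero in some stage $j'$ with $j'-\delta+3\le t\le j'+1$.

Thus a cell is blocked exactly when one of $p_1,\dots,p_L$ selects $a_1$.

**Lemma 5 (Values).** *The policy $\pi_t$ has a unique cycle. It passes through $Y_{t-3},X_{t-4},\dots,X_{t-P}$, and has length $(P-2)D$ and reward $-\Gamma_{t-3}$. For the base rewards, the gain is zero and the bias is, up to a constant, the following function $\hat V$ on the states of stage $j$ and age $\alpha$.*

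- *The hub has value $jH$.*
- *If $\alpha\ge2$, register and gate states have value $jH$, except that $p_\alpha,\dots,p_L$ in a blocked cell have value $jH-K_\alpha$.*
- *If $\alpha=1$, follow $\pi_t$ from a register or gate state. If the path meets a probe selecting $a_1$ before reaching $h_j$, the value is $(j-P)H+m$, where $m$ is the margin of that probe. Otherwise it is $jH$. In a register, the first case always occurs.*
- *A reader has value $jH$ if it selects $a_0$. If it selects $a_1$, its value is $(j-P)H+1$ for $\alpha=1$ and $jH+1$ for $\alpha>1$.*

*Proof.* In a register of age at least two, every blocked cell is bypassed and every probe selects $a_0$. All its states therefore lead to $h_j$, with the stated base rewards. The same holds for gates.

No reader of age two selects $a_1$, because $\delta\le P-3$. Hence a probe of age one that selects $a_1$ continues from its input to $h_{j-1}$ with base reward zero. Its value is $(j-1)H+(1-P)H+m$, as stated. The probe $e_0$ always selects $a_1$ at age one, since its input is a hub.

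If a reader selects $a_1$ on account of stage $j'$, its cell has stage $j'-\delta$, bit zero and age at least three. The reader's value is then $(j'-P)H+1$. Here $j'=j$ at age one, and $j'=j+P$ otherwise.

A hub $h_j$ of age less than $P$ reaches $h_{j-1}$ through a register of age at least two, earning $H$. The hub $h_{t-P}$ reaches $h_{t-3}$ through $Y_{t-3}$, earning $(3-P)H$. Thus $\hat V$ satisfies the evaluation equations with gain zero, and every state reaches the stated cycle. The cells bypassed on this cycle are exactly those with bit one, so its reward is $-\Gamma_{t-3}$. ∎

In particular, a signal $\sigma$ of stage $j$ satisfies
$$\begin{aligned}
\hat V(\sigma)&=jH&&\text{at age 1 if it carries one, and always at age 2},\\
\hat V(\sigma)&\le(j-P+1)H&&\text{at age 1 if it carries zero},\\
\hat V(\sigma)&\le jH+1&&\text{at every age}.
\end{aligned}\tag{4}$$

## 4 Proof of the lower bound

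### 4.1 Counting under policy iteration

**Lemma 6 (Counting).** *Let $2P\le t<6B^{d+1}$ and consider average rewards. At each two-action state, the advantage under $\pi_t$ of the action selected by $\pi_{t+1}$ exceeds that of the other action by at least one. The two policies differ at $O(d)$ states.*

*Proof.* Advantages are linear in the rewards. The bypass weights alone give rewards and a gain in $[-W,0]$. Their bias is a sum of fewer than $N$ terms of magnitude at most $W$, so they contribute at most $(2N-1)W\le\Lambda-1$ to the magnitude of an advantage. Base advantages are integers. It therefore suffices to compare
$$q_0=\hat r(s,a_0)+\hat V(f(s,a_0))\quad\text{and}\quad q_1=\hat r(s,a_1)+\hat V(f(s,a_1)),$$
and to use the weights only when $q_0=q_1$. Let $s$ have stage $j$ and age $\alpha$.

**Probes.** If $\alpha=1$, then $q_1=(j-P)H+m$ by (4). The value $q_0$ is either $jH$ or $(j-P)H+m'$, where $m'$ is the margin of a probe nearer to $h_j$. In both cases,
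$$q_0\ge q_1+\theta.\tag{5}$$
If $2\le\alpha<P$, then $q_0=jH$ and $q_1\le(j-P+1)H+1<q_0$.

If $\alpha=P$, then $q_0=jH$, and the input has stage $j+P-1$ and age one. By (4), $q_1=jH+m$ if the input carries one, and $q_1\le(j-P+2)H$ otherwise. So $a_1$ is better exactly when $\pi_{t+1}$ selects it.

**States $p_i$ with $i\ge2$.** If $p_{i-1}$ selects $a_0$, then $q_1-q_0=-K_i<0$. Otherwise the cell is blocked and $\alpha=i-1$. For $i=2$, inequality (5) at $p_1$ gives $q_1-q_0\ge\theta-K_2=1$. For $i>2$, we have $q_1-q_0=K_{i-1}-K_i=1$. This again agrees with $\pi_{t+1}$.

**Entries.** In a blocked cell, $\hat V(p_L)<\hat V(p_0)$ by Lemma 5 and (5), so the bypass is better. In any other cell, both actions reach $p_0$ in $L+1$ steps, with true rewards $0$ and $-w(\xi)$. Then $a_0$ is better by $w(\xi)\ge1$.

**Readers.** Choose the stage $j'$ of the reader for which $j'-\delta+2\le t\le j'-\delta+P+1$.

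If $t\le j'$, then $q_0=(j'-P)H$, and the attached cell has stage $j'-\delta$ and age in $[2,\delta]$. If its bit is zero, then $q_1=q_0+1$. If its bit is one, it is blocked and $q_1\le q_0-1$.

If $t>j'$, then $q_0=j'H$. The attached state $p_L$ has value at most $(j'-\delta+1)H$, so $q_1\le(j'-P+1)H+1<q_0$. Both cases agree with $\pi_{t+1}$.

**Hubs.** If $\alpha\le P-2$, then $q_0=jH$. The register entered by $a_1$ has stage $j-3$, or it has stage $j-3+P$ and age one. Either way, $q_1\le(j-P+1)H<q_0$.

If $\alpha=P$, then $q_1=jH$. The register entered by $a_0$ has age one, so $q_0\ge jH+\theta$.

The remaining hub, $h_{t+1}$, has age $P-1$. Its action $a_1$, followed by $\pi_t$, closes a cycle through $Y_{t-2},X_{t-3},\dots,X_{t+1-P}$. This cycle has length $(P-2)D$ and reward $-\Gamma_{t-2}$, and its other edges have advantage zero. Summing the true advantages around it shows that $a_1$ has advantage
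$$-\Gamma_{t-2}-(P-2)D\,J^{\pi_t}=\Gamma_{t-3}-\Gamma_{t-2}=1,$$
by Lemma 4(d).

**Number of switches.** The policies $\pi_t$ and $\pi_{t+1}$ differ only at:

- two hubs;
- probes of age $1$ or $P$;
- readers of age $1$, and readers attached to cells of age $2$;
- at most three states in each cell that is blocked at time $t-1$ or $t$.

The second and third groups have size $O(d)$. The cells in the last group lie in seven registers $Y_j$, apart from at most $2d$ cells in the registers $X_j$, by Lemma 4(c). The total is $O(d)$. ∎

### 4.2 Proof of Theorem 1

Choose an absolute constant $C\ge1$ such that the construction needs at most $CdB^2$ states and Lemma 6 gives at most $Cd$ switches. For $8C\le k\le N$, put
$$d=\Bigl\lfloor\frac{k}{4C}\Bigr\rfloor,\qquad B=\bigl\lfloor2\sqrt{N/k}\bigr\rfloor .$$
Then $d,B\ge2$ and $CdB^2\le N$, so we can pad the instance to $N$ states.

**Average rewards.** Each $\pi_t$ has one cycle, so $G^{\pi_t}=0$. By Lemma 6, its improvable states are exactly those at which it differs from $\pi_{t+1}$. There are at most $k$ of them, and each has only one alternative action. Every $k$-switch rule must therefore move from $\pi_t$ to $\pi_{t+1}$. Since $B^3\ge2N/k$ and $d\ge k/(8C)$, the number of iterations is at least
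$$6B^{d+1}-12B\ge B^d\ge(2N/k)^{k/(24C)}.$$

**Discounted rewards.** Let $\pi$ have a unique cycle, gain $J$ and bias $V$, so that $\|V\|_\infty\le2NR$. Write its discounted value as $J/(1-\gamma)+V+E$. With $s'=f(s,\pi(s))$, the evaluation equations give
$$E(s)=\gamma E(s')-(1-\gamma)V(s').$$
Hence $\|E\|_\infty\le2NR$ and $|E(s)-E(s')|\le4NR(1-\gamma)$. All states reach a common state in fewer than $N$ steps, so any two values of $E$ differ by at most $8N^2R(1-\gamma)$.

For any edge from $s$ to $s''$, the discounted advantage minus the average-reward advantage equals
$$E(s'')-E(s)-(1-\gamma)\bigl(V(s'')+E(s'')\bigr).$$
For $\gamma\ge\gamma_0$, this has magnitude at most $12N^2R(1-\gamma)<1$. Every comparison in Lemma 6 therefore keeps its sign, and the run is unchanged.

Finally, $\log R=O(d\log B+\log N)=O(k\log(2N/k))$. The instance and $\pi_{2P}$ are explicit and can be computed in polynomial time. ∎

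### 4.3 Halving the optimality gap

**Corollary 7.** *On these instances, every $k$-switch rule needs $(2N/k)^{\eta k}$ iterations to halve the initial optimality gap at any state.*

*Proof.* All the gains $J^{\pi_t}$ lie in $[-W,0]$. The policy selecting $a_0$ everywhere has the ring as its only cycle, and its gain is $\Lambda H/D\ge2WH$. For these policies and $\gamma\ge\gamma_0$, the estimates above show that $U^\pi$ is within one of the gain. Measured in $U$, the initial gap is at least $2WH-2$, whereas the progress along the forced run is at most $W+2$. ∎

## 5 The upper bound

Dantzig's rule makes geometric progress whenever it creates a cycle, because the new cycle contains the edge of largest advantage. With several switches this can fail. However, it remains true in the graph obtained by deleting the states listed before the first switched state on a new cycle. There are fewer than $k$ such states, and we count cycle creations separately for each possible set of them.

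### 5.1 Two identities

Suppose that $G^\pi=0$ on a cycle $\mathcal C$. List its edges as $\varepsilon_0,\varepsilon_1,\dots$, starting from a state $u$, and put $\mu_{\mathcal C}(u)=\sum_i\gamma^ir(\varepsilon_i)/\sum_i\gamma^i$. Under either criterion, telescoping gives
$$\mu_{\mathcal C}(u)-U^\pi(u)=\frac{\sum_i\gamma^iA^\pi(\varepsilon_i)}{\sum_i\gamma^i}.\tag{6}$$
In particular, $U^\pi(u)=\mu_{\mathcal C}(u)$ if $\pi$ contains $\mathcal C$.

Next, suppose that $\pi$ and $\pi'$ have the same cycles and, for average rewards, the same gains. Their values agree on those cycles. If $\varepsilon_0,\varepsilon_1,\dots$ are the fewer than $N$ edges by which $\pi'$ leads from $s$ to a cycle, then
$$V^{\pi'}(s)-V^\pi(s)=\sum_i\gamma^iA^\pi(\varepsilon_i).\tag{7}$$

We also use the standard fact that switches never decrease $U$. For discounted rewards, the change in $V$ is a discounted sum of nonnegative advantages. For average rewards, the old gain is nondecreasing along the edges of the new policy. On each cycle of the new policy, it follows that $G=0$ and $A\ge0$, and (6) gives the claim.

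From now on, $\pi_t$ denotes the policies in a finite initial part of a run of the top-$k$ rule.

### 5.2 Iterations that create a cycle

Suppose that the step from $\pi_t$ to $\pi_{t+1}$ creates a cycle. Let $s$ be the first switched state in the list that lies on a cycle of $\pi_{t+1}$. Let $S$ be the set of states listed before $s$. We call $(S,s)$ the *label* of the iteration.

We have $|S|<k$. All states of $S$ are switched, so the choice of $s$ implies that the new cycle through $s$ avoids $S$. On that cycle, $G^{\pi_t}$ is nonnegative and sums to zero. The score of $s$ is therefore $(0,\Delta)$ for some $\Delta>0$.

Every edge leaving a state outside $S$ has score at most $(0,\Delta)$. Since $G^{\pi_t}$ sums to zero around every cycle,
$$G^{\pi_t}=0\quad\text{and}\quad A^{\pi_t}\le\Delta\qquad\text{on every cycle that avoids }S.\tag{8}$$

**Lemma 8.** *Each label occurs $O(NM\log N)$ times.*

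*Proof.* Let $(S,s)$ occur at times $t_1<\dots<t_m$. Let $\mathcal C_i$ be the cycle through $s$ created at time $t_i$, and let $\Delta_i$ be the advantage of the switch at $s$. Write $U_i=U^{\pi_{t_i}}$, $A_i=A^{\pi_{t_i}}$ and $\mu_i=\mu_{\mathcal C_i}(s)$. All these cycles avoid $S$, so (6) and (8) apply to each of them at each of these times.

**Contraction.** The advantages $A_i$ on $\mathcal C_i$ are nonnegative, and the first edge has weight at least $1/N$ in (6). Applying (6) to $\mathcal C_i$ and to $\mathcal C_m$ gives
$$\mu_i-U_i(s)\ge\Delta_i/N,\qquad \mu_m-U_i(s)\le\Delta_i .$$
By monotonicity, $U_{i+1}(s)\ge\mu_i$. Consequently,
$$\sum_{l\ge i}\Delta_l\le N\bigl(\mu_m-U_i(s)\bigr)\le N\Delta_i .$$
These tail sums shrink by a factor of at most $1-1/N$ at each index. With $q=\lceil3N\ln N\rceil$, we get
$$\Delta_{i+q}\le N(1-1/N)^q\Delta_i<\Delta_i/N^2.\tag{9}$$

**Elimination.** Suppose that $l=i+1+q\le m$. By monotonicity and (9),
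$$U_l(s)-\mu_i\ge\mu_{i+1}-U_{i+1}(s)\ge\Delta_{i+1}/N>N\Delta_l .$$
By (6), some edge $\varepsilon$ of $\mathcal C_i$ has $A_l(\varepsilon)<-N\Delta_l$.

Assume that $\varepsilon$ lies on $\mathcal C_{l'}$ for some $l'\ge l$, and list that cycle from the tail $u$ of $\varepsilon$. By (8), its other edges have $A_l\le\Delta_l$. Thus (6) gives $\mu_{\mathcal C_{l'}}(u)<U_l(u)$. But $\mu_{\mathcal C_{l'}}(u)$ is the value of $U(u)$ just after time $t_{l'}$, which contradicts monotonicity.

Each block of $q+1$ occurrences therefore excludes a new edge from all later cycles with this label. Hence $m\le(M+1)(q+1)$. ∎

### 5.3 Iterations that create no cycle

The next argument is due to Post and Ye (2015). Qiao et al. (2026) give its multi-switch form, and Zhong and Ye (2026) its average-reward form. We need both extensions together, so we include a proof.

**Lemma 9.** *At most $O(N^3M\log N)$ consecutive iterations create no cycle.*

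*Proof.* In such a sequence, cycles can only disappear.

For average rewards, every gain is the mean of one of the at most $N$ initial cycles. If some edge has $G>0$, the first listed state strictly increases its gain. This happens in at most $N^2$ iterations. Once $G\le0$ everywhere, all selected edges have $G=0$ and lead to old cycles, so the gains remain fixed.

Under either criterion, we split the remaining iterations at the fewer than $N$ steps that destroy a cycle. It suffices to bound a run with fixed cycles and gains, and with $G\le0$, by $O(N^2M\log N)$.

Let $\pi_T$ end this run. Let $\Delta_t$ be the advantage of the first listed switch at time $t<T$, and put
$$Z_t=\sum_s\bigl(V^{\pi_T}(s)-V^{\pi_t}(s)\bigr).$$
By (7), all values are nondecreasing and $Z_{t+1}\le Z_t-\Delta_t$. The edges of $\pi_T$ have $G^{\pi_t}=0$ and hence $A^{\pi_t}\le\Delta_t$, so (7) also gives $Z_t\le N^2\Delta_t$. Thus
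$$Z_{t+1}\le(1-N^{-2})Z_t .$$

Now apply (7) with $\pi=\pi_T$ and $\pi'=\pi_t$. It yields an edge $(s,a)$ of $\pi_t$ with $-A^{\pi_T}(s,a)\ge Z_t/N^2>0$. Any policy $\pi_{t'}$ of the run that selects this edge satisfies
$$Z_{t'}\ge V^{\pi_T}(s)-V^{\pi_{t'}}(s)\ge-A^{\pi_T}(s,a)\ge Z_t/N^2 .$$
This is impossible for $t'\ge t+\lceil2N^2\ln N\rceil$. Each block of that length excludes a new edge for the rest of the run, which proves the bound. ∎

### 5.4 Proof of Theorem 2

There are at most $N\sum_{i<k}\binom Ni$ labels. Multiplying by the bounds of Lemmas 8 and 9 gives the stated bound for every finite initial part of the run. The rule therefore terminates within that bound, at an optimal policy.

An iteration needs $O(M+N\log N)$ arithmetic operations and comparisons, on numbers whose length is polynomial in the input size. For fixed $k$, the algorithm is thus strongly polynomial. ∎

## 6 Conclusion

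On deterministic MDPs, the price of algorithmic anarchy is governed by the number of states that must move together. With $k$ simultaneous switches, no choice of states avoids $(2N/k)^{\Omega(k)}$ iterations, and choosing the largest improvements attains $(2N/k)^{O(k)}\,\mathrm{poly}(M)$. Dantzig's polynomial bound and Howard's exponential bound are the two ends of this range. We have not optimized the constant $\eta$, and the exact constant in the exponent remains open.
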